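# Infeasible Test Decisions and the Minimax Accuracy of Sampled Targeted Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A targeted integral probability metric (TIPM) ambiguity set limits the adversary's expected loss at every feasible decision. In computation, the limit is imposed only at $M$ test decisions, sampled independently of the data. We ask where these tests should be placed. For losses with $J$ affine pieces on the unit ball of $\mathbb R^d$, feasible tests fail in the worst case unless there are exponentially many. Gaussian tests far outside the feasible set remove this curse of dimensionality: any fixed accuracy is reached with $M$ linear in $d$. They are optimal among all designs, including the leading constant. The minimax optimality gap is $(1+o(1))\,w/\sqrt{2\log(M/d)}$, where $w$ is the largest Gaussian width of $J$ unit vectors. We also show that the absolute value, which the TIPM discards, matters after sampling. For fixed $J$ and radius $\epsilon$, restoring it improves the minimax gap to the exact order $1/\sqrt{\log M\,\log(1/\epsilon)}$. When $\epsilon$ is polynomially small in $M$, this is the square of the one-sided rate.

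**Key words:** distributionally robust optimization, integral probability metric, constraint sampling, minimax rates, moment matching

## 1. Introduction

Distributionally robust optimization (DRO) selects a decision by solving
$$\min_{x\in\mathcal X}\ \sup_{\mathbb Q\in\mathcal P}\ \mathbb E_{\mathbb Q}[\ell(x,\xi)] \tag{1}$$
for an ambiguity set $\mathcal P$ built from data. Fang, Cheng, Hanasusanto and Wang (2026) define this set through the loss itself. Apart from a moment bound, their TIPM set requires
$$\mathbb E_{\mathbb Q}[\ell(z,\xi)]-\mathbb E_{\hat{\mathbb P}_N}[\ell(z,\xi)]\le\epsilon \tag{2}$$
for every feasible $z$. They obtain a finite conic program by keeping (2) only at $M$ sampled *test decisions*.

Two features of the construction look like matters of convenience. The tests come from $\mathcal X$, or from an outer approximation that is easier to sample, and (2) has no absolute value. Neither feature matters much in the exact model, whose objective always lies within $\epsilon$ of the empirical risk. Our question concerns the model that is actually solved: *which $M$ tests are best, and what accuracy do they give?* Both features turn out to change the rate.

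**Informal Theorem.** *Fix the number $J$ of affine pieces. Let $d^2\le M\le e^{o(d)}$ and $1/M\le\epsilon\le1/\log M$. The best worst-case optimality gap of the sampled model is as follows, where $w$ is defined in (5).*

| Tests | Constraints | Optimality gap |
|---|---|---|
| feasible | one- or two-sided | of order $1$ |
| unrestricted | one-sided | $(1+o(1))\,w/\sqrt{2\log(M/d)}$ |
| unrestricted | two-sided | of order $1/\sqrt{\log M\,\log(1/\epsilon)}$ |

*The optimal tests are about $\sqrt{d/\log M}$ times longer than the longest feasible decision.*

Such distant tests are usable because each scenario sees the decision through only $J$ linear forms. A Gaussian vector of length $\sqrt d/t$ moves each form by about $1/t$, so its loss is easy to estimate. Yet relatively few such vectors surround the whole feasible set, and convexity then controls the adversary inside.

Our contributions are threefold.

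- **A curse of dimensionality for feasible tests.** Every design inside $\mathcal X$ needs $e^{\Omega(d)}$ tests to guarantee a gap below $1/2$. Hence the constant in the existing $\widetilde{\mathcal O}(M^{-1/2})$ suboptimality bound is exponentially large or infinite in the worst case.

- **An optimal design with a sharp constant.** Gaussian tests control the loss discrepancy at every feasible decision. No domination or bounded-support condition is needed. A matching lower bound holds for all randomized designs.

- **A faster rate from two-sided constraints.** Lower constraints on the expected loss allow Gaussian smoothing to be partly undone. We determine the resulting rate up to constants for each fixed $J$, and within a factor $\mathcal O(\sqrt{\log\log M})$ for all $J\le M$.

### 1.1. Related Literature

**Sampled constraints.** The closest result is Theorem 4 of Fang et al. (2026), discussed in Remark 1. Constraint sampling was analyzed through VC theory by de Farias and Van Roy (2004). Kanamori and Takeda (2012) and Mohajerin Esfahani et al. (2015) convert violation probabilities into worst-case bounds. Such conversions generally cost exponentially many samples; see also Assif et al. (2020). These works sample the index set of the original problem, whereas our gain comes from leaving it.

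**Gaussian smoothing and convex geometry.** Bubeck et al. (2019) and Carmon et al. (2023) reweight one batch of Gaussian queries to evaluate a smoothed objective throughout a ball. Our upper bounds use the same change of measure. The scale $\sqrt{\log(M/d)}$ comes from the study of polytopes with few vertices (Carl and Pajor 1988, Gluskin 1989). Gandikota et al. (2021) use Gaussian polytopes containing the ball for unbiased quantization, and the exponent $\delta^{-2}\log J$ has an analogue in inner-product sketching (Alon and Klartag 2017). Our one-sided lower bound projects a Gaussian vector onto an intersection of slabs, an idea of Rothvoss (2017).

**Moment matching and extrapolation.** Our two-sided lower bound uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). It also uses an estimate in the spirit of the incomplete polynomials of Lorentz (1977). Complex-analytic bounds for recovery from smoothed data appear in Polyanskiy et al. (2017). We are not aware of earlier minimax results for the placement of test decisions, or of an earlier separation between one- and two-sided tests.

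### 1.2. Paper Structure and Notation

**Paper structure.** Section 2 sets up the problem and treats feasible tests. Sections 3 and 4 study the one- and two-sided models. Proofs are in the appendices.

**Notation.** Norms are Euclidean, $[a]_+=\max\{a,0\}$, and $g$ is a standard Gaussian vector. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2. Distributionally Robust Optimization with Finitely Many Test Decisions

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. The upper bounds also hold for its compact subsets. We use the piecewise affine losses of Fang et al., written as
$$\ell(z,\xi)=\max_{j\le J}\big(v_j(\xi)^\top z+c_j(\xi)\big),\qquad z\in\mathbb R^d,$$
where $J\ge2$ and $v_j,c_j$ are affine in $\xi\in\Xi$. Put
$$G(\xi)=\max_j\|v_j(\xi)\|,\qquad L_{\mathbb Q}(z)=\mathbb E_{\mathbb Q}[\ell(z,\xi)],\qquad \hat L=L_{\hat{\mathbb P}_N}.$$
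Let $\mathcal M$ be the set of distributions on $\Xi$ with $\mathbb E_{\mathbb Q}\|\xi\|^2\le\Omega$. An *instance* consists of $\ell,\Xi,\Omega$ and an empirical distribution $\hat{\mathbb P}_N$ satisfying two conditions.

**(A)** *Moment budget:* $\hat{\mathbb P}_N\in\mathcal M$.

**(B)** *Normalization:* $\mathbb E_{\mathbb Q}[G]\le1$ for all $\mathbb Q\in\mathcal M$.

Condition (B) can always be arranged by rescaling the loss.

For $Z\subseteq\mathbb R^d$, define
$$\begin{aligned}
\mathcal P^+_\epsilon(Z)&=\{\mathbb Q\in\mathcal M: L_{\mathbb Q}(z)-\hat L(z)\le\epsilon\ \ \forall z\in Z\},\\
\mathcal P^\pm_\epsilon(Z)&=\{\mathbb Q\in\mathcal M: |L_{\mathbb Q}(z)-\hat L(z)|\le\epsilon\ \ \forall z\in Z\}.
\end{aligned} \tag{3}$$
The exact TIPM set is $\mathcal P_\epsilon=\mathcal P_\epsilon^+(\mathcal X)$. A *design* is a random list $Z=(z_1,\dots,z_M)$ whose joint law is arbitrary but does not depend on the data. The *one-sided* and *two-sided* models are (1) with the two sets in (3). We measure their solutions by
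$$\operatorname{gap}(x)=\hat L(x)-\min_{\mathcal X}\hat L. \tag{4}$$
The exact DRO objective lies between $\hat L$ and $\hat L+\epsilon$, so (4) differs by at most $\epsilon$ from suboptimality in the exact DRO problem.

Given $(M,d,J,\epsilon)$, say that a design *achieves* $\delta$ if, for every instance, all solutions have gap at most $\delta$ with probability at least $1/2$. The *minimax gaps* $\Delta^+$ and $\Delta^\pm$ are the infima of the achievable values in the two models.

### 2.1. Performance Guarantees

The following lemma links ambiguity sets to solutions.

**Lemma 1.** *Let $\hat{\mathbb P}_N\in\mathcal P\subseteq\mathcal M$, and let $\hat x$ solve (1).*

1. *If $\mathcal P\subseteq\mathcal P_{\epsilon+\delta}$, then $\operatorname{gap}(\hat x)\le\epsilon+\delta$.*
2. *If $\ell(0,\cdot)=0$ on $\Xi$, then $L_{\mathbb Q}(\hat x)\le0$ for all $\mathbb Q\in\mathcal P$.*

With infeasible tests, the sampled set need not contain $\mathcal P_\epsilon$. An out-of-sample certificate only requires it to contain the true distribution $\mathbb P^\star$. Long Gaussian tests preserve this property at a small radius.

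**Proposition 1.** *Let the data be i.i.d. from $\mathbb P^\star\in\mathcal M$, with $G\le1$ and $|\ell(0,\xi)|\le1$ almost surely. Let $z_m=\sigma_mg_m$, where $g_m$ is standard Gaussian and $0\le\sigma_m\le\sigma$. Fix $\tau\in(0,1)$ and put $p=\log(MJ/\tau)$. If*
$$\epsilon\ge C(1+\sigma\sqrt p)\sqrt{p/N},$$
*then $\mathbb P^\star\in\mathcal P^\pm_\epsilon(Z)\subseteq\mathcal P^+_\epsilon(Z)$ with probability at least $1-\tau$.*

For $M\ge d^2$, our designs have $\sigma=\mathcal O(1/\sqrt{\log M})$. If also $J,1/\tau\le M$, a radius of order $\sqrt{\log M/N}$ suffices.

### 2.2. Feasible Test Decisions

**Proposition 2.** *Suppose that all tests of a design have norm at most $\rho$. There is an instance with $J=2$ for which, with probability at least $2/3$, every solution of either model, at any $\epsilon\ge0$, satisfies*
$$\operatorname{gap}(\hat x)\ge1-2\rho\sqrt{2\log(3M)/d}.$$

Thus no constant dilation of $\mathcal X$ helps. A useful design must contain tests of norm at least $c\sqrt{d/\log(3M)}$.

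**Remark 1 (The dominance constant).** Theorem 4 of Fang et al. bounds the suboptimality by $\gamma^\star\widetilde{\mathcal O}(M^{-1/2})$, assuming that $\gamma^\star$ times the sampling law dominates an optimal dual measure. In Proposition 2, take $\rho=1$, $M=\lfloor e^{d/32}/3\rfloor$ and $0<\epsilon\le1/4$. The suboptimality is then at least $1/4$, and the other constants in their bound are absolute. So every sampling law on $\mathcal X$ has, for large $d$, an instance with $\gamma^\star\ge e^{cd}$ or with no finite $\gamma^\star$.

This does not contradict their results. Their way of making $\gamma^\star$ finite uses the optimal dual measure. Their experiment on the sampling rate uses a loss that depends on only four linear forms of the decision.

## 3. A Gaussian Sampling Approach

The loss class enters through the largest Gaussian width of $J$ points in the unit ball,
$$w=\max_{\|v_1\|,\dots,\|v_J\|\le1}\mathbb E\max_{j\le J}v_j^\top g. \tag{5}$$
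For $J=2$ we have $w=\sqrt{2/\pi}$, and always $w\le\sqrt{2\log J}$. If $J\to\infty$ and $\log J=o(d)$, nearly orthogonal vectors give $w\sim\sqrt{2\log J}$.

### 3.1. Theoretical Guarantees

**Theorem 1.** *Let $t\ge1$ and $\tau\in(0,1)$. Draw the tests independently from $\mathcal N(0,t^{-2}I_d)$, with*
$$M\ge C\,\frac{dt^2+\log(1/\tau)}{\bar\Phi(t)}.$$
*For every instance, with probability at least $1-\tau$,*
$$\mathcal P^+_\epsilon(Z)\subseteq\mathcal P_{\epsilon+w/t}\qquad\forall\epsilon\ge0.$$

Take $t=w/\delta$ with $\delta\le w$. At constant confidence, a gap of $\epsilon+\delta$ is then reached with
$$M=\mathcal O\big(d\,(w/\delta)^3J^{1/\delta^2}\big)$$
tests. The conic reformulation of Fang et al. (2026, Theorem 5) does not use feasibility of the tests, so only the sampling step of their method changes.

**Remark 2 (General data processes).** The proof allows any fixed member of $\mathcal M$ in place of $\hat{\mathbb P}_N$, including $\mathbb P^\star$. Suppose that the values $\hat L(z_m)$ are replaced by arbitrary estimates, such as medians of means, lying within $\epsilon$ of $L_{\mathbb P^\star}(z_m)$. The sampled set then contains $\mathbb P^\star$, and its members satisfy $L_{\mathbb Q}\le L_{\mathbb P^\star}+2\epsilon$ at the tests. On the event of Theorem 1, the true excess risk is therefore at most $2\epsilon+w/t$.

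### 3.2. Lower Bounds

**Theorem 2.** *Let $t\ge1$ and $\theta\in(0,1/2]$, and suppose that*
$$d\ge\frac{128}{\theta^4},\qquad M\le\frac{\theta^4d}{512\,\bar\Phi(t)}.$$
*For every design there is an instance for which, with probability at least $3/4$, every solution of the one-sided model, at any $\epsilon\ge0$, satisfies*
$$\operatorname{gap}(\hat x)\ge(1-\theta)^2\frac{w}{t+w}-\frac{2w}{\sqrt d}.$$

The two theorems agree to first order.

**Corollary 1.** *Suppose that $M/d\to\infty$, $\log M=o(d)$, $\log J=o(\log(M/d))$ and $\epsilon=o(w/\sqrt{\log(M/d)})$. Then*
$$\Delta^+=(1+o(1))\frac{w}{\sqrt{2\log(M/d)}},$$
*and independent Gaussian tests attain this value.*

For two-piece losses the gap is asymptotic to $1/\sqrt{\pi\log(M/d)}$. For growing $J$, gap $\delta$ corresponds to $M=d\,J^{(1+o(1))/\delta^2}$. The optimal variance is asymptotic to $1/(2\log(M/d))$ and does not depend on the loss.

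## 4. Extensions to Two-Sided Constraints

The error $w/t$ in Theorem 1 is the bias of Gaussian smoothing at scale $1/t$. Two-sided constraints force the smoothed discrepancy to be close to zero over a range of scales. This discrepancy is analytic in the variance, so its smallness propagates to variances that were never sampled.

Throughout this section, $\kappa=\log(1/\epsilon)$.

### 4.1. Theoretical Guarantees

**Theorem 3.** *Let $M\ge\max\{d^2,3\}$, $1/M\le\epsilon\le1/\log M$ and $J\le\kappa$. Put $t^2=(\log M)/48$. Let $Z$ consist of the origin and $M-1$ independent copies of $\sqrt S\,g/t$, where $S$ is uniform on $[1,4]$ and independent of $g$. For every instance, with probability at least $1-M^{-1/16}$,*
$$\mathcal P^\pm_\epsilon(Z)\subseteq\mathcal P^\pm_{\epsilon+\delta}(\mathcal X),\qquad\text{where }\ \delta=C\sqrt{\frac{J\log J}{\kappa\log M}}.$$

### 4.2. Lower Bounds

**Theorem 4.** *Let $J\le M$, $d\ge4\log(16M)$ and $1/M\le\epsilon\le1/e$. For every design there is an instance for which, with probability at least $3/4$, every solution of the two-sided model satisfies*
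$$\operatorname{gap}(\hat x)\ge c\sqrt{\frac{\log(1+J/\kappa)}{\log M}}.$$

**Corollary 2.** *Let $d^2\le M\le e^{d/4}/16$, $J\le M$ and $1/M\le\epsilon\le1/\log M$. Then*
$$c\sqrt{\frac{\log(1+J/\kappa)}{\log M}}\ \le\ \Delta^\pm\ \le\ C\sqrt{\frac{\min\{1,J/\kappa\}\log J}{\log M}}.$$
*In particular, for fixed $J$, the gap $\Delta^\pm$ has exact order $1/\sqrt{\log M\,\log(1/\epsilon)}$.*

For example, fix $J$, let $N=M^a$ with $0<a\le2$, and take the radius from Proposition 1. The two-sided gap then has order $1/\log M$, compared with $1/\sqrt{\log M}$ in Corollary 1.

The advantage disappears when the loss has many pieces. If $J\ge\kappa^2$, both bounds in Corollary 2 have the one-sided order $\sqrt{\log J/\log M}$.

**Remark 3 (Scope of the two-sided results).** The proof of Theorem 4 builds two data sets whose risks agree within $\epsilon$ at every test but share no good decision. The obstruction therefore applies to any method that knows only the test values to accuracy $\epsilon$.

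Theorem 3 likewise concerns the information in the tests, and we make no claim about running time. Lower constraints introduce multipliers of the opposite sign, so the conic reformulation of the one-sided model does not carry over.

## 5. Concluding Remarks

The placement of the tests determines whether the sampled TIPM model works in high dimension. Feasible tests must be exponentially many, while Gaussian tests reach any fixed accuracy in linear number and attain the minimax constant. The remaining exponential cost lies in the accuracy. For a fixed number of pieces and a polynomially small radius, two-sided constraints reduce its exponent from $\delta^{-2}$ to $\delta^{-1}$.

The lower bounds concern data-independent designs. If an empirical minimizer is available, adding it as a test gives gap at most $\epsilon$, although this alone gives no uniform control of the adversary.

Two questions remain open. The bounds in Corollary 2 differ by up to $\mathcal O(\sqrt{\log\kappa})$ for intermediate $J$. We also do not know whether a tractable model attains the two-sided rate.

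## References

Alon N, Klartag B (2017) Optimal compression of approximate inner products and dimension reduction. *FOCS*. arXiv:1610.00239.

Assif M, Chatterjee D, Banavar R (2020) Scenario approach for minmax optimization with emphasis on the nonconvex case: Positive results and caveats. *SIAM J. Optim.* 30. arXiv:1906.01476.

Ball K (1997) An elementary introduction to modern convex geometry. *Flavors of Geometry* (Cambridge University Press).

Bernstein S (1914) Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37.

Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

Bubeck S, Jiang Q, Lee YT, Li Y, Sidford A (2019) Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

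Carl B, Pajor A (1988) Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94.

Carmon Y, Jambulapati A, Jin Y, Lee YT, Liu D, Sidford A, Tian K (2023) ReSQueing parallel and private stochastic convex optimization. *FOCS*. arXiv:2301.00457.

de Farias DP, Van Roy B (2004) On constraint sampling in the linear programming approach to approximate dynamic programming. *Math. Oper. Res.* 29.

Fang L, Cheng J, Hanasusanto GA, Wang Y (2026) Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731.

Gandikota V, Kane D, Maity RK, Mazumdar A (2021) vqSGD: Vector quantized stochastic gradient descent. *AISTATS*. arXiv:1911.07971.

Gluskin ED (1989) Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64.

Kanamori T, Takeda A (2012) Worst-case violation of sampled convex programs for optimization with uncertainty. *J. Optim. Theory Appl.* 152.

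Kwapień S (1994) A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9* (Birkhäuser).

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lorentz GG (1977) Approximation by incomplete polynomials (problems and results). *Padé and Rational Approximation* (Academic Press).

Mohajerin Esfahani P, Sutter T, Lygeros J (2015) Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Trans. Automat. Control* 60.

Polyanskiy Y, Suresh AT, Wu Y (2017) Sample complexity of population recovery. *COLT*.

Ransford T (1995) *Potential Theory in the Complex Plane* (Cambridge University Press).

Rothvoss T (2017) Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46.

Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

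Talagrand M (1996) Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

## Appendix A. Proofs of Section 2

### A.1. Performance Guarantees

**Proof of Lemma 1.** Let $F=\sup_{\mathbb Q\in\mathcal P}L_{\mathbb Q}$. In the first case, every $x\in\mathcal X$ satisfies
$$\hat L(\hat x)\le F(\hat x)\le F(x)\le\hat L(x)+\epsilon+\delta.$$
In the second case, $L_{\mathbb Q}(\hat x)\le F(\hat x)\le F(0)=0$. ∎

**Proof of Proposition 1.** Let $q=\max\{2,p\}\le3p$, and take $L^q$ norms jointly over tests and data. Conditionally on $z_m$, apply symmetrization and Khintchine's inequality. This gives
$$\|\hat L(z_m)-L_{\mathbb P^\star}(z_m)\|_{L^q}\le2\sqrt{q/N}\,\|\ell(z_m,\xi)\|_{L^q}.$$
We have $|\ell(z_m,\xi)|\le1+\sigma\max_j|v_j(\xi)^\top g_m|$. Conditioning on $\xi$ shows that the last norm is at most $1+\sigma J^{1/q}\sqrt q\le1+e\sigma\sqrt q$.

A random variable exceeds $e$ times its $L^q$ norm in absolute value with probability at most $e^{-q}\le\tau/M$. A union bound finishes the proof. ∎

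### A.2. Feasible Test Decisions

All lower bounds use the same loss. The scenario $\xi=(v_j,c_j)_{j\le J}$ lists the affine pieces, and
$$\Xi=\{\xi:\ \|v_j\|\le1,\ c_j\in[-1,0]\ \ \forall j,\ \ c_1=0\},\qquad\Omega=2J.$$
This set is compact and convex. The moment bound is inactive, (B) holds, and $\ell(0,\cdot)=0$.

Call a function *admissible* if it equals $\ell(\cdot,\xi)$ for some $\xi\in\Xi$. These are the maxima of at most $J$ affine functions with slopes in the unit ball, intercepts in $[-1,0]$, and largest intercept zero.

We draw each hard instance at random, independently of the design. Fubini's theorem then gives a fixed instance with the stated failure probability. For $u$ uniform on the unit sphere, we use the cap bound (Ball 1997)
$$\operatorname{Prob}(u^\top z>a\|z\|)\le e^{-da^2/2},\qquad a\ge0. \tag{6}$$

**Proof of Proposition 2.** Put $h=\rho\sqrt{2\log(3M)/d}$. We may assume $h\le1/2$. Draw $u$ uniformly on the sphere and let $\hat L(z)=-u^\top z$. By (6), with probability at least $2/3$ all tests satisfy $u^\top z_m\le h$.

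On this event, the admissible function $\max\{-u^\top z,\ u^\top z-2h\}$ agrees with $\hat L$ at every test. Its point mass lies in both sampled sets. Lemma 1 gives $u^\top\hat x\le2h$, so $\operatorname{gap}(\hat x)\ge1-2h$. ∎

## Appendix B. Proofs of Section 3

### B.1. Theoretical Guarantees

We use two published results.

- **The net theorem** (Blumer et al. 1989). Consider a class of VC dimension $D$ and let $p\le1/2$. With probability at least $1-\tau$, an i.i.d. sample of size at least $C(D\log(1/p)+\log(1/\tau))/p$ meets every member of probability at least $p$.
- **The Gaussian median inequality** (Kwapień 1994). If $f$ is convex and $f(g)$ is integrable, then $\operatorname{Prob}(f(g)\le\mathbb Ef(g))\ge1/2$.

**Proof of Theorem 1.** For an affine function $a$, let $V_a=\{z:\hat L(z)<a(z)\}$. These sets are preimages of half-spaces under the fixed map $z\mapsto(z,\hat L(z))$, so their VC dimension is at most $d+2$. Also $\log(1/\bar\Phi(t))\le Ct^2$. Hence, with probability at least $1-\tau$, every $V_a$ of sampling probability at least $\bar\Phi(t)$ contains a test. We work on this event.

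Suppose that $\mathbb Q\in\mathcal P_\epsilon^+(Z)$ and $x\in\mathcal X$ satisfy $L_{\mathbb Q}(x)>\hat L(x)+\epsilon+w/t$. Let $a$ be an affine minorant of the convex function $L_{\mathbb Q}-\epsilon$ that is tight at $x$. Then $a(z_m)\le\hat L(z_m)$ for all $m$, so $V_a$ contains no test.

For every scenario,
$$\ell(x+g/t,\xi)\le\ell(x,\xi)+t^{-1}\max_jv_j(\xi)^\top g.$$
By (5) and (B), $\mathbb E\hat L(x+g/t)\le\hat L(x)+w/t<a(x)$. The convex function $g\mapsto(\hat L-a)(x+g/t)$ therefore has negative mean. The median inequality gives
$$\operatorname{Prob}(x+g/t\in V_a)\ge1/2.$$

By the Neyman–Pearson lemma, a set of $\mathcal N(tx,I)$-measure at least $1/2$ has standard Gaussian measure at least $\bar\Phi(t\|x\|)$. Thus $\operatorname{Prob}(g/t\in V_a)\ge\bar\Phi(t)$, and $V_a$ contains a test. This is a contradiction. ∎

### B.2. Lower Bounds

Write $\gamma$ for standard Gaussian measure. Šidák's inequality (1967) states that the measure of an intersection of symmetric slabs is at least the product of their measures. Talagrand's inequality (1996) states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. Applied to $\gamma$ conditioned on a set $K$, it gives
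$$\mathbb E\operatorname{dist}(g,K)^2\le2\log(1/\gamma(K)). \tag{7}$$

**Proof of Theorem 2.**

*Step 1: a nearly radial empirical risk.* Let $v_1,\dots,v_J$ attain (5). For a Haar orthogonal matrix $O$,
$$\mathbb E\max_j(Ov_j)^\top z=\frac{w\|z\|}{\mathbb E\|g\|}.$$
We have $\sqrt d/2<\mathbb E\|g\|<\sqrt d$. The functions being averaged are positively homogeneous and $1$-Lipschitz, so the law of large numbers holds uniformly on the sphere. There are therefore $O_1,\dots,O_N$ with
$$\frac{w\|z\|}{\sqrt d}\le R(z):=\frac1N\sum_{i=1}^N\max_j(O_iv_j)^\top z\le\frac{2w\|z\|}{\sqrt d}\qquad\forall z. \tag{8}$$

*Step 2: a direction that the tests miss.* Condition on the design, and let
$$K=\{y:|y^\top z_m|\le t\|z_m\|\ \ \forall m\}.$$
Šidák's inequality gives $\gamma(K)\ge(1-2\bar\Phi(t))^M\ge e^{-4M\bar\Phi(t)}$. Let $u=g/\|g\|$, and let $\sqrt d\,y$ be the projection of $g$ onto $K$. By (7) and $\mathbb E(\|g\|-\sqrt d)^2\le2$,
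$$\mathbb E\|y-u\|\le\sqrt{8M\bar\Phi(t)/d}+\sqrt{2/d}\le\theta^2/4.$$
So, with probability at least $3/4$,
$$\|y-u\|\le\theta^2,\qquad |y^\top z_m|\le t\|z_m\|/\sqrt d\quad\forall m. \tag{9}$$
The vector $u$ is independent of the design.

*Step 3: the instance.* Put $b=w/(t+w)$ and $a=(1-\theta)b$. The function
$$\hat L(z)=(1-b)R(z)-a\,u^\top z$$
is an average of $N$ admissible functions, so it is the empirical risk of an instance.

Assume (9), and put $q=by-au=b(y-u)+\theta bu$. Then $\|q\|\le1$. By (8) and (9),
$$q^\top z_m-\hat L(z_m)\le\big(bt-(1-b)w\big)\|z_m\|/\sqrt d=0.$$
The point mass with loss $q^\top z$ thus lies in $\mathcal P^+_\epsilon(Z)$. Lemma 1 gives $q^\top\hat x\le0$, which implies $u^\top\hat x\le\theta$. Hence $\hat L(\hat x)\ge-a\theta$, while $\hat L(u)\le2w/\sqrt d-a$. Subtracting proves the theorem. ∎

**Proof of Corollary 1.** Put $T=\sqrt{2\log(M/d)}$. Then $T\to\infty$, $T=o(\sqrt d)$ and $w=o(T)$. Fix $\theta\in(0,1/2]$.

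Eventually Theorem 1 applies with $t=(1-\theta)T$ and $\tau=1/2$. Theorem 2 eventually applies with $t=T$, because $M\bar\Phi(T)/d\le1/T$. Together with Lemma 1, they give
$$(1-\theta)^2-o(1)\le\frac{T\Delta^+}{w}\le\frac1{1-\theta}+o(1).$$
Now let $\theta\downarrow0$. ∎

## Appendix C. Proofs of Section 4

### C.1. Theoretical Guarantees

**Lemma 2.** *Let $\Psi$ be holomorphic on $\{\operatorname{Re}s>0\}$. Suppose that $|\Psi|\le\beta$ on $[1,2]$ and that*
$$|\Psi(s)-\alpha|\le A\Big(\frac{|s|}{\operatorname{Re}s}\Big)^J\sqrt{\operatorname{Re}s}\qquad\text{for }\operatorname{Re}s>0. \tag{10}$$
*Then $|\alpha|\le4A\sqrt r+e^{C_0J/r}\beta$ for every $r>0$, where $C_0$ is an absolute constant.*

**Proof.** For $r\ge1/2$, evaluate (10) at $s=1$. For $r<1/2$, define
$$F(\zeta)=\Big(\frac r{r+\zeta}\Big)^J\Psi(r+\zeta),\qquad\operatorname{Re}\zeta>0.$$
By (10), $|F|\le B:=|\alpha|+A\sqrt r$. Also $|F|\le\beta$ on $I=[1,3/2]$. We may assume $\beta<B$ and $|\alpha|>4A\sqrt r$, since otherwise the claim is immediate.

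Let $\omega$ be the harmonic measure of $I$ in the right half-plane slit along $I$. The two-constants theorem (Ransford 1995, Section 4.3) gives $|F|\le B(\beta/B)^\omega$. The function $\omega$ does not depend on any parameter, is positive and harmonic, and vanishes on the imaginary axis. By Hopf's lemma, $\omega(r)\ge cr$ for $0<r\le1/2$.

On the other hand, (10) at $s=2r$ gives
$$|F(r)|\ge2^{-J}\big(|\alpha|-A\sqrt{2r}\big)\ge2^{-J-1}B.$$
Combining these bounds yields $|\alpha|\le B\le2^{(J+1)/(cr)}\beta$. ∎

**Proof of Theorem 3.** For $\mathbb Q\in\mathcal M$, put
$$f_{\mathbb Q}=L_{\mathbb Q}-\hat L-\big(L_{\mathbb Q}(0)-\hat L(0)\big),\qquad \eta_{\mathbb Q}=\big[|f_{\mathbb Q}|-2\epsilon\big]_+.$$
The origin is a test. So for $\mathbb Q\in\mathcal P_\epsilon^\pm(Z)$, the function $\eta_{\mathbb Q}$ vanishes on $Z$, and it suffices to show $|f_{\mathbb Q}|\le\delta$ on $\mathcal X$.

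Since $|f_{\mathbb Q}|\le2$ on $\mathcal X$, we may assume that $M$ exceeds a large absolute constant. In particular $t\ge1$. Note that $J\le\kappa\le\log M$. Write $n=M-1$ and $z=\sqrt S\,g/t$.

*Step 1: the mean violation is small.* Let $\mathcal H$ be the class of maxima of $J$ affine functions with slopes in the unit ball and largest intercept zero. It contains the zero function. Each $\ell(\cdot,\xi)-\ell(0,\xi)$ is $G(\xi)$ times a member of $\mathcal H$.

As in Fang et al. (2026, Appendix B), we apply symmetrization and contraction. Together with (B), they give
$$\mathbb E\sup_{\mathbb Q\in\mathcal M}\Big(\mathbb E\eta_{\mathbb Q}(z)-\frac1n\sum_{m=1}^n\eta_{\mathbb Q}(z_m)\Big)\le2\,\mathbb E\sup_{\varphi\in\mathcal H}\frac1n\sum_{m=1}^n\varsigma_m\varphi(z_m), \tag{11}$$
where the $\varsigma_m$ are independent random signs.

Let $\rho=\max_m\|z_m\|$. An intercept below $-2\rho$ can be raised to $-2\rho$ without changing the maximum at any test. The resulting affine class has empirical Rademacher complexity at most $3\rho/\sqrt n$. This complexity is subadditive under maxima, by contraction and the identity $2\max\{a,b\}=a+b+|a-b|$. Finally,
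$$\mathbb E\rho\le2\big(\sqrt d+\sqrt{2\log M}\big)\le CM^{1/4}.$$
Hence (11) is at most $CJM^{-1/4}$. By Markov's inequality, with probability at least $1-M^{-1/16}$,
$$\mathbb E\eta_{\mathbb Q}(z)\le M^{-1/8}\qquad\forall\mathbb Q\in\mathcal P_\epsilon^\pm(Z). \tag{12}$$
Assume (12). Fix such a $\mathbb Q$ and a point $x\in\mathcal X$, and drop the subscript $\mathbb Q$.

*Step 2: shifting the center to $x$.* The likelihood ratio
$$\Lambda=\exp\Big(\frac{t\,x^\top g}{\sqrt S}-\frac{t^2\|x\|^2}{2S}\Big)$$
satisfies $\mathbb E\Lambda^4\le e^{6t^2}=M^{1/8}$. Minkowski's inequality and (B) give $\mathbb E\eta(z)^2\le\mathbb Ef(z)^2\le16J$. By Hölder's inequality,
$$\mathbb E\eta(x+z)=\mathbb E[\eta(z)\Lambda]\le(\mathbb E\eta)^{1/2}(\mathbb E\eta^2)^{1/4}(\mathbb E\Lambda^4)^{1/4}\le2J^{1/4}M^{-1/32}.$$

Let $U$ be uniform on $[1,2]$ and independent of $g$, and define
$$\Psi(s)=\mathbb Ef\big(x+\sqrt{sU}\,g/t\big).$$
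For $s\in[1,2]$, the density of $sU$ is at most three times that of $S$. For these $s$,
$$|\Psi(s)|\le2\epsilon+6J^{1/4}M^{-1/32}\le\beta:=2\epsilon+M^{-1/40}.$$

*Step 3: continuation in the variance.* Fix $\xi$ and $U$. The function
$$D(y)=\ell(x+\sqrt U\,y/t,\xi)-\ell(x,\xi)$$
depends only on the projection of $y$ onto the span $E$ of the slopes $v_j(\xi)$. With $k=\dim E\le J$,
$$\mathbb ED(\sqrt s\,g)=(2\pi s)^{-k/2}\int_ED(y)\,e^{-\|y\|^2/(2s)}\,dy.$$
The right side is holomorphic for $\operatorname{Re}s>0$. Put $s'=|s|^2/\operatorname{Re}s$. The modulus of the right side is at most
$$\Big(\frac{s'}{|s|}\Big)^{k/2}\mathbb E\big|D(\sqrt{s'}g)\big|\le\Big(\frac{|s|}{\operatorname{Re}s}\Big)^{J/2+1}\sqrt{\operatorname{Re}s}\ \frac{2G(\xi)\sqrt{\log(2J)}}t.$$
Here we used $U\le2$ and $\mathbb E\max_j|v_j^\top g|\le G\sqrt{2\log(2J)}$.

Integrate over $U$, and over $\xi$ under both $\mathbb Q$ and $\hat{\mathbb P}_N$. Since $J/2+1\le J$, the function $\Psi$ extends holomorphically and satisfies (10) with $\alpha=f(x)$ and $A=4\sqrt{\log(2J)}/t$.

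Apply Lemma 2 with $r=80C_0J/\kappa$. Using $e^\kappa=1/\epsilon\le M$, we obtain
$$|f(x)|\le C\sqrt{\frac{J\log J}{\kappa\log M}}+2\epsilon^{79/80}+M^{-1/80}.$$
Because $\epsilon\le1/\log M$, we have $\epsilon^{79/80}\le(\log M)^{-1/2}e^{-39\kappa/80}$. The last two terms are therefore at most $C/\sqrt{\kappa\log M}$. ∎

### C.2. Lower Bounds

We use three classical facts.

- **Bernstein's theorem** (1914). The uniform distance on $[-1,1]$ from $|b|$ to the polynomials of degree at most $k$ is at least $c/k$.
- **The Bernstein–Walsh inequality** (Ransford 1995, Section 5.5). A polynomial $q$ of degree at most $k$ satisfies $|q(\zeta)|\le(|\zeta|+\sqrt{1+|\zeta|^2})^k\max_{[-1,1]}|q|$ for complex $\zeta$. The first factor is at most $e^{k|\zeta|}$.
- **Hahn–Banach duality.** Let $I$ be a compact interval, and let $f$ have distance $h>0$ from a subspace $\mathcal V\subset C(I)$. Then some signed measure $\mu$ of total variation one annihilates $\mathcal V$ and has $\int f\,d\mu=h$.

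**Lemma 3.** *Let $1\le n\le k$. Let $q$ be an even or odd real polynomial of degree at most $k$ that is divisible by $b^n$. Then*
$$\max_{0\le b\le1}|b-b\,q(b)|\ge\frac n{16ek}.$$

**Proof.** Let $m=\max_{[0,1]}|q|=\max_{[-1,1]}|q|$ and $b_0=n/(8ek)$. Apply the Bernstein–Walsh inequality and the Schwarz lemma on the disk of radius $n/k$. They give
$$|q(b)|\le m(ekb/n)^n\le m/8\qquad\text{for }0\le b\le b_0.$$
Suppose that the error is at most $b_0/2$. Then $|q-1|\le1/2$ on $[b_0,1]$, which forces $m\le3/2$. It follows that $1/2\le q(b_0)\le3/16$, a contradiction. ∎

**Proof of Theorem 4.** Put $k=\lceil2\kappa\rceil$ and $t=4\sqrt{\log(16M)}$. Then $e^{-k/2}\le\epsilon$ and $k\le3\kappa\le t^2$.

*Step 1: a hidden direction.* Draw $u$ uniformly on the sphere. For $z\in\mathbb R^d$, write
$$y=u^\top z,\qquad \sigma=\frac{\|z-yu\|}{2\sqrt d}.$$
Apply (6) with $a^2=2\log(16M)/d\le1/2$. With probability at least $7/8$, every test satisfies $|y|\le a\|z\|$, and hence lies in the cone
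$$\mathcal K=\{z:|y|\le t\sigma\}.$$

Let $v_1,v_2,\dots$ be independent standard Gaussian vectors in $u^\perp$, divided by $2\sqrt d$. Then $v_j^\top z\sim\mathcal N(0,\sigma^2)$, and Gaussian concentration gives $\operatorname{Prob}(\|v_j\|>1)\le e^{-d/2}$.

*Step 2: pairs of convex functions.* We use two constructions of functions $\varphi^\pm(z)$, each with a parameter $b$. Write $\psi=\varphi^+-\varphi^-$.

Type I has $n=1$ and $b\in[-1,1]$:
$$\varphi^+=\tfrac12\sum_\pm[by\pm v_1^\top z]_+,\qquad \varphi^-=\tfrac12\sum_\pm[by\pm v_1^\top z-1]_+.$$

Type II requires $2n+2\le J$ and has $b\in[0,1]$. With $W=\max_{j\le n}|v_j^\top z|$,
$$\varphi^+=\max\{by,W\}+\max\{0,W-b\},\qquad \varphi^-=\max\{by-b,\,0,\,W-b\}+W.$$
For this type, $\psi=[b\min\{y,1\}-W]_+$.

Both types have the following properties.

1. $\varphi^+\ge[b]_+y$ and $\varphi^-\ge0$ everywhere, with equality at $z=u$.
2. $0\le\psi\le1$ everywhere, and $\psi(0)=0$.
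3. If $\|v_j\|\le1$ for all $j\le n$, each of $\varphi^\pm$ is a sum of two admissible functions.

*Step 3: a signed law for $b$.* Let $H_z(b)=\mathbb E\psi(z)$, where the expectation is over the $v_j$. We find a type and a signed measure $\mu$ of total variation one such that
$$\Big|\int H_z\,d\mu\Big|\le\epsilon\quad\forall z\in\mathcal K,\qquad h:=\int[b]_+\,d\mu\ge\frac ct\sqrt{\log(1+J/\kappa)}. \tag{13}$$

Let $z\in\mathcal K\setminus\{0\}$, so that $\sigma>0$. For type I,
$$H_z(b)=\int\min\{[\sigma s]_+,1\}\ \Phi'(s-by/\sigma)\,ds.$$
For type II, $H_z=0$ if $y\le0$. Otherwise, with $y'=\min\{y,1\}$,
$$H_z(b)=y'\int_0^b\big(2\Phi(sy'/\sigma)-1\big)^n\,ds. \tag{14}$$
Both formulas define entire functions of $b$. For complex $\zeta$ we have $\int|\Phi'(s-\zeta)|\,ds=e^{(\operatorname{Im}\zeta)^2/2}$, and this quantity also bounds $|2\Phi(\zeta)-1|$. So in both cases
$$|H_z(b)|\le e^{nt^2|b|^2/2}\qquad\text{for complex }|b|\le1.$$

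Put $B=\sqrt{k/n}/(et)$. Then $eB\le1$, and $|H_z|\le e^{k/2}$ on the circle $|b|=eB$. By Cauchy's estimates, the degree-$k$ Taylor polynomial $T_z$ of $H_z$ satisfies
$$\max_{|b|\le B}|H_z-T_z|\le e^{k/2}\sum_{i>k}e^{-i}\le\epsilon. \tag{15}$$

Let $n_0=\lfloor J/2\rfloor-1$. For $J\ge4$ we have $n_0\ge J/5$, so $J/\kappa\le15n_0/k$. There are three cases.

- **Case $J\le3$.** Use type I. Choose $\mu$ on $[-B,B]$ by Hahn–Banach duality, annihilating all polynomials of degree at most $k$. Then (15) gives the first part of (13). Bernstein's theorem gives $h\ge cB/k\ge c/(t\sqrt k)$, which is the second part.

- **Case $J\ge4$ and $n_0\le ek$.** Use type II with $n=\min\{n_0,k\}\ge n_0/e$. By (14), $T_z$ lies in the span of the monomials $b^{n+1+2i}$, $i\ge0$, of degree at most $k+1$. Choose $\mu$ on $[0,B]$ by Hahn–Banach duality, annihilating this span. Again (15) gives the first part of (13). Lemma 3, after rescaling, gives
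$$h\ge\frac{Bn}{16ek}\ge\frac ct\sqrt{J/\kappa}.$$

- **Case $n_0>ek$.** Use type II with $n=n_0$. Let $\mu$ be the point mass at $h=\sqrt{\log(n/k)}/t\le1$. Enclosing a square in a disk shows that $(2\Phi(s)-1)^2\le1-e^{-s^2}$ for $s\ge0$. So (14) gives
$$H_z(h)\le(1-k/n)^{n/2}\le\epsilon.$$
Moreover, $\log(1+J/\kappa)\le\log(16n/k)\le4\log(n/k)$.

This establishes (13).

*Step 4: two data sets.* Draw $N'$ independent copies of $(b,v_1,\dots,v_n)$. Here $b$ has law $|\mu|$, and the $v_j$ are independent of $b$ and conditioned to have norm at most one. The conditioning changes $\mathbb E\psi(z)$ by at most $ne^{-d/2}\le1/M\le\epsilon$.

Let $\varsigma_i=(d\mu/d|\mu|)(b_i)\in\{+1,-1\}$, and define
$$L^\pm=\frac1{N'}\sum_i\varphi_i^{\pm\varsigma_i},\qquad \lambda^\pm=\frac1{N'}\sum_{i:\,\varsigma_i=\pm1}[b_i]_+.$$
By property 1, $L^\pm(z)\ge\lambda^\pm y$, with equality at $z=u$.

The difference $L^+-L^-$ is the average of the independent variables $\varsigma_i\psi_i\in[-1,1]$. By (13), its mean has absolute value at most $2\epsilon$ on $\mathcal K$. The variable $h'=\lambda^+-\lambda^-$ has mean $h$. Choose $N'$ so large that
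$$\frac{M}{N'\epsilon^2}+\frac4{N'h^2}\le\frac18.$$
Chebyshev's inequality and Step 1 show that, with probability at least $3/4$,
$$|L^+(z_m)-L^-(z_m)|\le3\epsilon\quad\forall m,\qquad h'\ge h/2. \tag{16}$$

Put $\bar\lambda=(\lambda^++\lambda^-)/2\in[0,1/2]$, and set
$$\hat L=\frac{L^--\bar\lambda y}3,\qquad L_{\mathbb Q}=\frac{L^+-\bar\lambda y}3.$$
By property 3, each is an average of $N=2N'$ admissible functions. They therefore define an empirical distribution $\hat{\mathbb P}_N$ and a distribution $\mathbb Q$ on $\Xi$.

On the event (16), we have $\mathbb Q\in\mathcal P^\pm_\epsilon(Z)$ and
$$L_{\mathbb Q}(z)\ge\frac{h'y}6,\qquad \hat L(z)\ge-\frac{h'y}6,\qquad \hat L(u)=-\frac{h'}6.$$
Lemma 1 gives $L_{\mathbb Q}(\hat x)\le0$. Hence $u^\top\hat x\le0$ and $\hat L(\hat x)\ge0$. We conclude that $\operatorname{gap}(\hat x)\ge h/12$, and (13) completes the proof. ∎

**Proof of Corollary 2.** The hypotheses force $M\ge16$, so $\epsilon\le1/e$ and Theorem 4 gives the lower bound.

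For the upper bound, we may assume that $M$ exceeds a large absolute constant, because every gap is at most $2$. If $J\le\kappa$, use Theorem 3. Otherwise use $\mathcal P^\pm_\epsilon(Z)\subseteq\mathcal P^+_\epsilon(Z)$ and Theorem 1 with $t^2=(\log M)/2$ and $\tau=1/2$. That theorem applies because $d\le\sqrt M$.

In both cases Lemma 1 bounds the gap. The additive term $\epsilon\le1/\log M$ is absorbed into the constant. ∎
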